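# The Price of Reversible Collaboration Geometry in Personalized Federated Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning (PFL), a Markov kernel decides how much each client borrows from the others. Yin et al. (2026) require this kernel to keep the client weights stationary, and they meet the requirement by making it reversible. This paper determines the limits of both choices for mean estimation with $N$ equally weighted clients under squared loss. Each class of kernels is represented by its best fixed member, chosen with knowledge of the client optima. In the worst case over optima, dimension and noise level, the best reversible kernel has $\widetilde\Theta(N^{4/9})$ times the risk of the best stationary kernel. In the same sense, the largest advantage of stationary collaboration over clustering is $\widetilde\Theta(N^{1/2})$, and reversible kernels already attain it. The lower bounds come from explicit client populations. The upper bounds make no assumption on the optima. They follow from two conversions of an arbitrary stationary kernel, one into a clustering and one into a reversible kernel.

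## 1. Introduction

Federated learning (McMahan et al., 2017) lets clients reduce estimation noise by pooling their models. When the clients differ, pooling also introduces bias. Personalized federated learning (PFL) balances the two effects by giving each client its own aggregation weights.

These weights form a collaboration kernel $W$. Yin et al. (2026) show that convex mixing of $K$ anchors approximates a smooth $r$-dimensional population with error $O(K^{-4/r})$, whereas $K$ clusters incur $\Omega(K^{-2/r})$. Their method pFedCCG aims to retain this advantage by controlling the kernel. Its design problem, their Eq. (17), ranges over all kernels with a prescribed stationary distribution. The program it solves, their Eq. (18), ranges over the reversible ones.

The second restriction looks harmless. With equal client weights, a reversible kernel is a symmetric one. By a classical result of Cohen (1966), every linear estimator can be replaced by a symmetric one with the same squared bias and no more variance. However, the replacement may have negative entries, so it need not be a collaboration kernel.

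In this paper, we show that reversibility has a polynomial price among nonnegative kernels, and we find its exponent. We also find how much of the advantage over clustering any stationary kernel can retain. The results concern oracle risks in the mean estimation model of Section 3.1, and $\widetilde\Theta$ hides powers of $\log N$. Our contributions are the following.

- **A ceiling on the gain over clustering.** The largest ratio between the best clustered risk and the best stationary risk is $\widetilde\Theta(N^{1/2})$. Without stationarity the corresponding ratio is of order $N$.

- **The price of reversibility.** The largest ratio between the best reversible risk and the best stationary risk is $\widetilde\Theta(N^{4/9})$. For a fixed local contraction factor in $[0,1)$, the lower bound carries over to the limit of pFedCCG training, for every noise-independent template and every convergent schedule.

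- **Two kernel conversions.** Every stationary kernel can be converted into a clustering, and into a reversible kernel, with bias–variance guarantees that do not depend on the model dimension. The exponent $4/9$ arises where the two guarantees cross.

## 2. Related work

Both ratios above trivially lie between $1$ and $N$. We know of no earlier work that determines the order of either.

### 2.1. Cluster-based and collaborative PFL

Clustered methods train one model per group (Sattler et al., 2020; Ghosh et al., 2022), while graph-based methods give each client its own weights (Ye et al., 2023). The closest comparison of the two is Theorem 3.1 of Yin et al. (2026). It concerns approximation error on smooth populations and puts no stationarity constraint on the weights.

Mean estimation is a standard model for the statistical effect of collaboration. Grimberg et al. (2021) study optimal model averaging. Blanchard et al. (2024) give oracle and minimax bounds for convex combinations of empirical means, and Fermanian et al. (2026) apply such estimators to PFL. These works choose the weights of each client separately. Stationarity and reversibility couple the choices of different clients.

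### 2.2. Symmetric smoothers and non-reversible chains

Cohen (1966) replaces $W$ by $I-((I-W)^\top(I-W))^{1/2}$. This preserves unit row sums and does not increase the risk, so symmetry costs nothing when signed weights are allowed. Linton (2001), Milanfar (2013) and Chan et al. (2016) study practical symmetrizations of smoothers. Zhang et al. (2023) study Euclidean projection onto symmetric stochastic matrices. Multi-task averaging with equal variances (Feldman et al., 2014) also produces such a matrix. Our lower bound holds for all nonnegative symmetric stochastic matrices at once.

Non-reversible chains are known to mix faster in some settings (Chen et al., 1999; Diaconis et al., 2000). The separation here is of a different kind: it concerns the bias and variance of averaging.

## 3. Theoretical analysis

This section first defines the three classes of kernels. It then bounds the gain of collaboration over clustering, gives the price of reversibility, and draws a consequence for scheduled training.

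### 3.1. Problem Setup and Notation

There are $N\ge3$ clients. Their optima $\theta_1,\dots,\theta_N\in\mathbb R^d$ are the rows of $\Theta$. Client $i$ holds a local estimate $Y_i=\theta_i+\xi_i$, where the $\xi_i$ are independent and centered with $\mathbb E|\xi_i|^2=\sigma^2>0$. Here $|\cdot|$ is the Euclidean norm. A fixed kernel $W$ outputs $WY$, with risk

$$
\mathcal R(W)\triangleq\frac1N\,\mathbb E\|WY-\Theta\|_F^2=\frac{B(W)^2+\sigma^2K(W)}{N},\tag{1}
$$

where

$$
B(W)\triangleq\|(I-W)\Theta\|_F,\qquad K(W)\triangleq\|W\|_F^2 .
$$

Let $J_A$ be the $A\times A$ matrix with all entries $1/|A|$. We compare three nested classes.

- **Stationary kernels** satisfy $W\ge0$, $W\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W=\mathbf 1^\top$.
- **Reversible kernels** are the symmetric stationary kernels.
- **Clustered kernels** are block diagonal with blocks $J_A$, where $A$ runs over a partition of the clients.

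The minimal risks over these classes satisfy $\mathcal R^\star_{\rm st}\le\mathcal R^\star_{\rm rev}\le\mathcal R^\star_{\rm cl}$. For equal weights, the first two classes are the feasible sets of Eqs. (17) and (18) of Yin et al. (2026).

The quantity $K(W)$ plays the role of the anchor budget. For a clustered kernel it is the number of clusters. Every stationary kernel has operator norm one, so $1\le K(W)\le\operatorname{rank}W$.

The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le C(\log N)^Cb$. All suprema below are over $d$, $\Theta$ and $\sigma$, with $N$ fixed.

### 3.2. How much can collaboration gain over clustering?

**Theorem 3.1** (Largest gain over clustering). *For every $N\ge3$,*

$$
\frac{c\,N^{1/2}}{(\log N)^{3/2}}\ \le\ \sup\frac{\mathcal R^\star_{\rm cl}}{\mathcal R^\star_{\rm rev}}\ \le\ \sup\frac{\mathcal R^\star_{\rm cl}}{\mathcal R^\star_{\rm st}}\ \lesssim\ N^{1/2}.
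$$

*The lower bound is attained with $d=O(\log N)$.*

Appendix A.1 proves the lower bound, and Section 4.3 derives the upper bound.

The ceiling is caused by stationarity. To see this, let $N=3m$ and $d=1$. Put $m$ clients at $0$, another $m$ at $1$, and the rest at distinct interior points. Each client can mix the two endpoint averages without bias, which gives a row-stochastic matrix with $K\le3$. For small $\sigma$, the best clustering has $m+2$ clusters. The ratio is therefore at least $N/9$.

### 3.3. Reversibility-induced loss of accuracy

By Theorem 3.1, reversible and stationary kernels have the same largest gain over clustering, up to logarithms. On a given population they can still be far apart.

**Theorem 3.2** (Price of reversibility). *For every $N\ge3$,*

$$
\frac{c\,N^{4/9}}{(\log N)^{22/9}}\ \le\ \sup\frac{\mathcal R^\star_{\rm rev}}{\mathcal R^\star_{\rm st}}\ \lesssim\ N^{4/9}.
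$$

*The lower bound is attained with $d\lesssim N^{1/9}$.*

Appendix A.2 proves the lower bound, and Section 4.3 derives the upper bound.

Ignoring logarithms, the extremal population has three parts. There are $T^5$ distinct clients arranged in $T$ layers, $T^7$ *relay* clients, and $T^9$ *reservoir* clients. Each layer client is an exact mixture of the layer below and some relays. The reservoirs are slightly shifted copies of the relays.

A stationary kernel can send weight around the cycle

$$
\text{layers}\ \to\ \text{relays}\ \to\ \text{reservoirs}\ \to\ \text{top layer}.
$$

The only large displacement that causes bias is the last step, and it is shared by the many reservoir clients. A reversible kernel must return each weight along the same edge. The layer clients then have four options, all expensive:

- Keeping their own estimates costs variance.
- Mixing with one another biases them.
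- Mixing with reservoirs imports the shift.
- Mixing with relays biases the relays.

At the sizes above, each option loses a factor $T^4$.

**Unequal data sizes.** Suppose client $i$ has $n_i$ samples, variance $\sigma^2/n_i$ and weight $q_i\propto n_i$. The upper bound in Theorem 3.2 then holds for the $q$-weighted risk of $q$-stationary and $q$-reversible kernels, with $N$ replaced by $\sum_in_i$. Indeed, split client $i$ into $n_i$ copies. A $q$-stationary $W$ lifts to a stationary kernel with entries $W_{ij}/n_j$ and the same risk. If $S$ is reversible on the copies and $\Pi$ averages the copies of each client, then $\Pi S\Pi$ is the lift of a $q$-reversible kernel. Its risk is at most that of $S$, because $\Pi\Theta=\Theta$.

### 3.4. Consequence for scheduled training

Gradient steps of size in $(0,1]$ on the loss $\frac12|x-Y_i|^2$ send $x$ to $\gamma x+(1-\gamma)Y_i$, for some $\gamma\in[0,1)$. With a common $\gamma$ and a deterministic initialization, training and aggregation follow

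$$
X^{t+1}=W^t\big(\gamma X^t+(1-\gamma)Y\big).\tag{2}
$$

**Corollary 3.3** (Convergent schedules do not close the gap). *On the population of Theorem 3.2, there is a stationary kernel $W$ with the following property. For every deterministic convergent sequence of reversible kernels $W^t$, the limiting risk of (2) is at least*

$$
c\,(1-\gamma)^2N^{4/9}(\log N)^{-22/9}
$$

*times the limiting risk obtained with $W^t\equiv W$.*

The proof is in Appendix A.3. Euclidean projection is continuous, so the corollary covers pFedCCG with its sigmoid schedule and any template that does not depend on the noise. For equal weights and a symmetric template, Eqs. (17) and (18) of Yin et al. have the same solution. Avoiding the loss within their framework therefore requires both the larger feasible set and an asymmetric template.

## 4. Methodology

To prove the upper bounds, we convert a given stationary kernel into a more structured one. Throughout this section, $W$ is stationary, $K=K(W)$, $B=B(W)$, and $\Theta$ is arbitrary.

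### 4.1. Rounding to a clustering

**Theorem 4.1** (Clustered conversion). *For every $k\in[K,N]$, there is a clustered kernel $S$ with*

$$
K(S)\lesssim k,\qquad B(S)^2\lesssim\frac Nk\,\max\Big\{1,\frac{K^2}{k}\Big\}^2B^2 .
$$

The proof is in Appendix C. Its main step finds $\lesssim K^2$ centers whose summed distance to the clients is $\lesssim\sum_i|((I-W)\Theta)_i|$. We couple a random client with a Gaussian vector. Stationarity limits the mutual information of this coupling to about $\log K$. The reverse logarithmic Sobolev inequality then limits the information in a noisy observation of the client's optimum to about $2\log K$.

### 4.2. Conversion to a reversible kernel

**Theorem 4.2** (Reversible conversion). *For every $k$ with $K^2\le k\le N$, there is a reversible kernel $S$ with*

$$
K(S)\lesssim k,\qquad B(S)^2\lesssim K^2\sqrt{N/k}\;B^2 .
$$

The proof is in Appendix D. By duality, it suffices to handle one set of prices for the clients' biases at a time. The most expensive clients are left alone. The clients of intermediate price are connected to cheap ones by following the random walk of $W$, so that the cheap clients absorb the reverse edges. A Harnack inequality keeps the resulting weights nonnegative.

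### 4.3. Combining the conversions

*Proof of the upper bounds in Theorems 3.1 and 3.2.* Let $W$ attain $\mathcal R^\star_{\rm st}$. By (1), a ratio $\lesssim\rho$ follows from any kernel $S$ in the smaller class with $K(S)\lesssim\rho K$ and $B(S)^2\lesssim\rho B^2$. Put $k=\rho K$. If $k>N$, take $S=I$. So assume $k\le N$.

For Theorem 3.1, let $\rho=N^{1/2}$. Then $K\le\rho$, so $K^2\le k$. Theorem 4.1 gives the squared-bias factor $N/k\le\rho$.

For Theorem 3.2, let $\rho=N^{4/9}$, so that $K\le N^{5/9}$. If $K\le N^{1/9}$, Theorem 4.2 gives the factor

$$
K^2\sqrt{N/k}=K^{3/2}N^{5/18}\le N^{4/9}.
$$

If $K>N^{1/9}$, Theorem 4.1 gives the factor

$$
\max\Big\{\frac{N}{\rho K},\frac{NK}{\rho^3}\Big\}\le\max\{N^{4/9},N^{2/9}\}.\qquad\square
$$

## 5. Conclusions

For personalized mean estimation with $N$ equally weighted clients, stationary collaboration improves on the best clustering by a factor of at most $N^{1/2}$, and reversibility loses a factor of at most $N^{4/9}$. Both statements hold up to logarithms, and both exponents are attained. Thus the reversible parameterization of pFedCCG can cost a polynomial factor in risk, although symmetry is free for signed weights.

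**Limitations** The results compare fixed oracle kernels. They do not include the cost of learning a kernel, and they do not cover kernels that depend on the noise. The logarithmic factors do not match. The lower bound of Theorem 3.2 uses a dimension that grows with $N$, and the price of reversibility in fixed dimension remains open. Corollary 3.3 concerns limits of convergent schedules, and makes no claim about early stopping or periodic schedules.

## References

Artstein-Avidan, S., Klartag, B., Schütt, C., and Werner, E. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.*, 2012. arXiv:1110.5551.

Blanchard, G., Fermanian, J.-B., and Marienwald, H. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

Chan, S. H., Zickler, T., and Lu, Y. M. Understanding symmetric smoothing filters: A Gaussian mixture model perspective. arXiv:1601.00088, 2016.

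Chen, F., Lovász, L., and Pak, I. Lifting Markov chains to speed up mixing. *STOC*, 1999.

Cohen, A. All admissible linear estimates of the mean vector. *Ann. Math. Statist.*, 1966.

Diaconis, P., Holmes, S., and Neal, R. M. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.

Feldman, S., Gupta, M. R., and Frigyik, B. A. Revisiting Stein's paradox: Multi-task averaging. *JMLR*, 2014.

Fermanian, J.-B., Le Bars, B., and Bellet, A. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233, 2026.

Ghosh, A., Chung, J., Yin, D., and Ramchandran, K. An efficient framework for clustered federated learning. *IEEE Trans. Inf. Theory*, 2022.

Grimberg, F., Hartley, M.-A., Karimireddy, S. P., and Jaggi, M. Optimal model averaging: Towards personalized collaborative learning. arXiv:2110.12946, 2021.

Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.

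Kannan, R., Vempala, S., and Vetta, A. On clusterings: Good, bad and spectral. *J. ACM*, 2004.

Linton, O. Symmetrizing and unitizing transformations for linear smoother weights. *Comput. Statist.*, 2001.

Liu, J. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

Lovász, L. and Winkler, P. Efficient stopping rules for Markov chains. *STOC*, 1995.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Meyer, C. D. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Review*, 1989.

Milanfar, P. Symmetrizing smoothing filters. *SIAM J. Imaging Sci.*, 2013.

Sattler, F., Müller, K.-R., and Samek, W. Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints. *IEEE TNNLS*, 2020.

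Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

Ye, R., Ni, Z., Wu, F., Chen, S., and Wang, Y. Personalized federated learning with inferred collaboration graphs. *ICML*, 2023.

Yin, H., Wu, J., Yang, Z., Jiang, C., Zhang, Y., and Zhang, Y. Controlled collaboration geometry for personalized federated learning. *ICML*, PMLR 306, 2026.

Zhang, S., Mordant, G., Matsumoto, T., and Schiebinger, G. Manifold learning with sparse regularised optimal transport. arXiv:2307.09816, 2023.

# A. Proofs of the lower bounds

All ratios are at least one, so we may assume that $N$ is large. When a client gives weight to a set of clients, the weight is spread uniformly over that set.

## A.1. Lower bound in Theorem 3.1

Let $n\ge4$ be even and $\ell=\lceil\log_2n\rceil$. Choose $\Omega\subseteq\{\pm1\}^\ell$ of size $n$ with $\Omega=-\Omega$. Take orthonormal vectors $e_{j,s}$ for $j\in[\ell]$ and $s=\pm1$. For each $x\in\Omega$, place one client at $\frac1\ell\sum_je_{j,x_j}$. For each $(j,s)$, place a reservoir of $m_{j,s}\ge n^2$ clients at $e_{j,s}$. Let $\sigma=1/\ell$.

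Define $S$ as follows. Client $x$ gives weight $1/\ell$ to each reservoir $(j,x_j)$, and every such entry is mirrored. A member of reservoir $(j,s)$ thereby spends weight $n/(2\ell m_{j,s})$, on points at distance at most one. It gives the rest to its own reservoir. The kernel is reversible, and the clients in $\Omega$ have no bias. Hence

$$
B(S)^2\le\sum_{j,s}\frac{n^2}{4\ell^2m_{j,s}}\le\frac1{2\ell},\qquad K(S)\le2\ell+\sum_{j,s}\frac{n}{\ell^2m_{j,s}}\le3\ell ,
$$

and $N\mathcal R^\star_{\rm rev}\le4/\ell$.

A clustering with more than $n/2$ clusters has $\sigma^2K\ge n/(2\ell^2)$. Suppose there are at most $n/2$ clusters. The clients in $\Omega$ are at mutual distance at least $\sqrt2/\ell$. So each cluster contains at most one of them at distance less than $1/(\sqrt2\ell)$ from its mean, which gives $B^2\ge n/(4\ell^2)$.

Therefore $\mathcal R^\star_{\rm cl}/\mathcal R^\star_{\rm rev}\ge n/(16\ell)$. Choose $n$ of order $\sqrt{N/\log N}$ with $n+2\ell n^2\le N$, and put any remaining clients in one reservoir. $\square$

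## A.2. Lower bound in Theorem 3.2

**Step 1: the population.** Let $T\ge2$ be an integer, and put

$$
n=2T^3,\qquad\ell=\lceil\log_2(Tn)\rceil,\qquad\sigma=\frac1{T\ell}.
$$

Take orthonormal vectors $e_0$ and $e_a$, for $a\in[T]\times[\ell]\times\{\pm1\}$. Let $u_t=\frac1{2\ell}\sum_{j,s}e_{t,j,s}$. For each $t\in[T]$, choose $\Omega_t\subseteq\{\pm1\}^\ell$ of size $tn$ with $\Omega_t=-\Omega_t$.

- *Layer $t$* has one client $(t,x)$ for each $x\in\Omega_t$, with
$$
\theta_{t,x}=\frac{e_0}T+\frac1t\Big(\sum_{t'<t}u_{t'}+\frac1\ell\sum_{j}e_{t,j,x_j}\Big).
$$
- *Relay $a$* has $T^6$ clients at $e_0/T+e_a$.
- *Reservoir $a$* has $m_a\ge T^8$ clients at $e_a$.

The mean of layer $t$ is $\bar\theta_t=e_0/T+\frac1t\sum_{t'\le t}u_{t'}$. The number of layer clients is $M=T^4(T+1)\ge T^5$.

**Step 2: a good stationary kernel.** Put $F=T^3/\ell$ and define $W$ by three rules.

- Client $(t,x)$ gives weight $1-1/t$ to layer $t-1$, and weight $1/(t\ell)$ to each relay $(t,j,x_j)$.
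- A member of relay $a$ gives weight $F/T^6$ to reservoir $a$, and the rest to its own relay.
- A member of reservoir $a$ gives weight $F/m_a$ to layer $T$, and the rest to its own reservoir.

Layer $t<T$ receives total weight $(t+1)n\cdot\frac t{t+1}=tn$. Layer $T$ receives $2T\ell F=Tn$. Each relay and each reservoir sends out $F$ and receives $F$ from outside. Thus all column sums equal one.

Columns belonging to the same layer, relay or reservoir coincide. Hence $K(W)\le\operatorname{rank}W\le5T\ell$.

Layer clients have no bias. A relay client has bias of norm $F/T^7$. A client in reservoir $a$ has bias of norm at most $\sqrt2F/m_a$, since $|e_a-\bar\theta_T|^2\le2$. Therefore

$$
B(W)^2\le2T\ell\cdot\frac{3F^2}{T^8}=\frac6{T\ell},\qquad N\mathcal R(W)\le\frac{11}{T\ell}.\tag{3}
$$

**Step 3: every reversible kernel has large risk.** Let $S$ be reversible, and write $b_i=\sum_{i'}S_{ii'}(\theta_i-\theta_{i'})$. The rows of the layer clients have total weight $M$. At least $M/4$ of it is of one of four kinds. In each case the last step is Cauchy–Schwarz.

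*(i) Diagonal weight.* Then $K(S)\ge M/16$, so $\sigma^2K(S)\ge T^3/(16\ell^2)$.

*(ii) Weight on reservoirs.* The $e_0$-coordinate is $0$ on reservoirs and $1/T$ elsewhere. So the sum of $\langle e_0,b_i\rangle$ over layer clients is at least $M/(4T)$. This gives $B(S)^2\ge M/(16T^2)\ge T^3/16$.

*(iii) Weight on relays.* By symmetry, relay clients give total weight at least $M/4$ to layer clients. Let $i$ belong to relay $a$. Then $\langle e_a,\theta_i-\theta_{i'}\rangle$ is nonnegative for every $i'$, and at least $1/2$ for every layer client $i'$. So the sum of $|b_i|$ over the $2T^7\ell$ relay clients is at least $M/8$. This gives $B(S)^2\ge M^2/(128T^7\ell)\ge T^3/(128\ell)$.

*(iv) Weight on other layer clients.* For $i=(t,x)$, let $v_i=-\sum_je_{t,j,-x_j}$. We have $\langle v_i,\theta_i\rangle=0$, and all optima have nonnegative coordinates. Hence $\langle v_i,\theta_i-\theta_{i'}\rangle\ge0$ for every $i'$.

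If $i'\ne i$ is in the same layer, this inner product is at least $1/(t\ell)$. If $i'$ is in a layer $t'>t$, it equals $1/(2t')$. Both values are at least $1/(T\ell)$. By symmetry, these ordered pairs $(i,i')$ carry weight at least $M/8$. Thus $\sum_i\langle v_i,b_i\rangle\ge M/(8T\ell)$. Since $\sum_i|v_i|^2=M\ell$, we get $B(S)^2\ge T^3/(64\ell^3)$.

**Step 4: the ratio.** In all four cases $N\mathcal R(S)\ge T^3/(64\ell^3)$. With (3),

$$
\mathcal R^\star_{\rm rev}\ge\frac{T^4}{704\,\ell^2}\,\mathcal R(W).\tag{4}
$$

With all $m_a=T^8$, there are at most $3T^9\ell$ clients. Take $T=\lfloor(N/(3\log_2N))^{1/9}\rfloor$, so that $\ell\le6\log_2T\le\log_2N$. Put any remaining clients in one reservoir. Then (4) gives the claim, in dimension $2T\ell+1$. $\square$

## A.3. Proof of Corollary 3.3

For a stationary $P$, define

$$
P_\gamma=(1-\gamma)\sum_{s\ge0}\gamma^sP^{s+1}.
$$

Suppose $W^t\to P$. In (2), the contribution of $X^0$ decays like $\gamma^t$. The coefficient $A_t$ of $Y$ satisfies

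$$
\|A_{t+1}-P_\gamma\|_{\rm op}\le\gamma\|A_t-P_\gamma\|_{\rm op}+\|W^t-P\|_{\rm op}.
$$

So the limiting risk is $\mathcal R(P_\gamma)$. If the $W^t$ are reversible, then so is $P_\gamma$, and this risk is at least $\mathcal R^\star_{\rm rev}$.

For the kernel $W$ of Appendix A.2, we have $K(W_\gamma)\le K(W)$ and $I-W_\gamma=(I-\gamma W)^{-1}(I-W)$. Hence $\mathcal R(W_\gamma)\le(1-\gamma)^{-2}\mathcal R(W)$. Now apply (4). $\square$

# B. Auxiliary lemmas for Theorems 4.1 and 4.2

For a matrix $X$, let $\|X\|_1$ be the sum of the Euclidean norms of its rows. Left multiplication by a nonnegative matrix increases this norm by at most its largest column sum. Subscripts by sets denote submatrices. Put

$$
b=(I-W)\Theta,\qquad\beta=\|b\|_1\le\sqrt N\,B .
$$

We use $K$ only as an upper bound on $\|W\|_F^2$.

We may assume that all entries of $W$ are positive. Indeed, mixing $W$ with a small multiple of $J_{[N]}$ does not increase $K(W)$ and changes $B(W)$ continuously, and the target classes are compact. Every proper principal submatrix of $W$ then has spectral radius below one. We may also assume $\beta>0$. Otherwise all optima coincide, and $J_{[N]}$ proves both theorems.

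## B.1. Watching the walk on a subset

We use two facts from linear algebra. First,

$$
\operatorname{rank}(X-X_0)\le r\quad\Longrightarrow\quad\|X\|_F^2\le\|X_0\|_F^2+r\|X\|_{\rm op}^2.\tag{5}
$$

To see this, project $X$ onto the range of $X-X_0$ and onto its orthogonal complement.

Second, if $\|X\|_F^2\le\kappa$ and $I-X$ is invertible, then

$$
(I-X)^{-1}=G_0+G_1,\qquad\|G_0\|_{\rm op}\le2,\qquad\operatorname{rank}G_1\le4\kappa.\tag{6}
$$

Here $G_0=(I-X_0)^{-1}$, where $X_0$ is obtained from $X$ by deleting its at most $4\kappa$ singular values above $1/2$.

Let $P$ be a positive doubly stochastic matrix on a set of clients, and let $Z$ be a nonempty subset. Let $P^Z_{xy}$ be the probability that the walk started at $x\in Z$ next visits $Z$ at $y$. This is the stochastic complement of Meyer (1989).

**Lemma B.1** (Restriction to a subset). *The matrix $P^Z$ is positive and doubly stochastic, and*

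$$
\|P^Z\|_F^2\le13\|P\|_F^2,\qquad\|(I-P^Z)\Theta_Z\|_1\le\|(I-P)\Theta\|_1 .
$$

*Proof.* Let $U$ be the complement of $Z$, which we may assume is nonempty. With $G=(I-P_{UU})^{-1}$, we have $P^Z=P_{ZZ}+P_{ZU}GP_{UZ}$. Double stochasticity gives $GP_{UZ}\mathbf 1=\mathbf 1$ and $\mathbf 1^\top P_{ZU}G=\mathbf 1^\top$. So $P^Z$ is doubly stochastic.

With $b'=(I-P)\Theta$, direct expansion gives $(I-P^Z)\Theta_Z=b'_Z+P_{ZU}Gb'_U$. This proves the second inequality.

Let $\kappa=\|P\|_F^2$. By (6), $P^Z$ differs by rank at most $4\kappa$ from $P_{ZZ}+P_{ZU}G_0P_{UZ}$. The latter has Frobenius norm at most $3\sqrt\kappa$. Now apply (5). $\square$

## B.2. Rapidly mixing groups

Set

$$
\phi=\frac1{2\log_2N},\qquad\delta=\frac{\phi^2}8,\qquad\tau=\Big\lceil\frac{4\log(4N)}\delta\Big\rceil=O(\log^3N).
$$

The next lemma uses the standard recursive cutting argument (Kannan et al., 2004). It also uses Cheeger's inequality (Sinclair & Jerrum, 1989): if a symmetric stochastic matrix on $A$ sends weight at least $h|U|$ out of every $U$ with $|U|\le|A|/2$, then its spectral gap is at least $h^2/2$. A bar with subscript $A$ denotes the mean over $A$.

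**Lemma B.2** (Groups). *Every nonempty $Z\subseteq[N]$ contains a family of at most $208K$ disjoint sets, called groups, that covers at least $|Z|/4$ clients. Each group $A$ satisfies, for all $f\in\mathbb R^A$,*

$$
\frac12\sum_{x,y\in A}W^Z_{xy}(f_x-f_y)^2\ge\delta\sum_{x\in A}(f_x-\bar f_A)^2.\tag{7}
$$

*Proof.* Let $P=W^Z$ and $m=|Z|$. Write $P(U,U')$ for the total weight from $U$ to $U'$. Start from the single part $Z$. Split a part $A$ whenever it has a subset $U$ with $|U|\le|A|/2$ and

$$
P(U,A\setminus U)+P(A\setminus U,U)<\phi|U|.
$$

Each final part satisfies (7). This is Cheeger's inequality with $h=\phi/2$, applied to the symmetric stochastic matrix on $A$ with off-diagonal entries $(P_{xy}+P_{yx})/2$.

A client lies on the smaller side of at most $\log_2N$ splits. So the total weight cut is at most $m/2$, and $\sum_AP(A,A)\ge m/2$.

Call a part small if it has fewer than $m/(208K)$ members. By Cauchy–Schwarz and Lemma B.1,

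$$
\sum_{A\text{ small}}P(A,A)\le\Big(13K\sum_{A\text{ small}}|A|^2\Big)^{1/2}\le\frac m4 .
$$

The other parts number at most $208K$. Their total size is at least their internal weight, which is at least $m/4$. $\square$

**Lemma B.3** (Mixing on a union of groups). *Let $U$ be a union of $r$ groups from one application of Lemma B.2, and let $Q_U=((I+W^U)/2)^\tau$. Then*

$$
\|Q_U\|_F^2\le\tau r+1,\qquad\|(I-Q_U)\Theta_U\|_1\le\tau\beta/2.\tag{8}
$$

*For a single group $A$ of size $m$,*

$$
\frac3{4m}\le(Q_A)_{xy}\le\frac5{4m},\qquad\sum_{x\in A}|\theta_x-\bar\theta_A|\le\tau\beta.\tag{9}
$$

*Proof.* Put $Q=(I+W^U)/2$, and let $\Pi$ average within each group. A walk whose next visit to $Z$ is at $y\in U$ also makes its next visit to $U$ at $y$. Thus $W^U\ge(W^Z)_{UU}$ entrywise. If $\Pi f=0$, then (7) gives

$$
|Qf|^2\le|f|^2-\tfrac12\langle f,(I-W^U)f\rangle\le(1-\delta/2)|f|^2 .
$$

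So $(Q(I-\Pi))^\tau$ has operator norm at most $1/(4N)$. It differs from $Q^\tau$ by rank at most $\tau r$, and (5) gives the first part of (8). The second part follows from Lemma B.1 and $I-Q^\tau=\frac12\sum_{s<\tau}Q^s(I-W^U)$.

For one group, $(Q(I-J_A))^\tau=Q_A-J_A$, which gives the entry bounds. Hence $Q_A=\frac34J_A+\frac14R$ with $R$ doubly stochastic. For $\Theta^\circ=(I-J_A)\Theta_A$ we obtain

$$
\|\Theta^\circ\|_1\le\|Q_A\Theta^\circ\|_1+\tau\beta/2\le\tfrac14\|\Theta^\circ\|_1+\tau\beta/2 .
$$

This proves the last claim. $\square$

# C. Proof of Theorem 4.1

We write $\mathsf I$, $\mathsf H$ and $\mathsf h$ for mutual information, entropy and differential entropy. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. We use the following result of Artstein-Avidan et al. (2012, Corollary 2).

**Reverse logarithmic Sobolev inequality.** *Let $p$ be a positive, $C^2$, log-concave probability density on $\mathbb R^d$. If $p\log p$ and $p\log\det\nabla^2(-\log p)$ are integrable, then*

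$$
\frac12\int p\,\log\det\nabla^2(-\log p)\le\mathsf h(\varphi)-\mathsf h(p).\tag{10}
$$

The coupling used below is the entropic optimal transport plan between the population and a Gaussian. Liu (2026) relates the value of this transport problem to the rate–distortion function. Here we need estimates on its mutual information.

**Lemma C.1** (Quadratically many centers). *Let $P$ be positive and doubly stochastic on $U\subseteq[N]$. Suppose $\|P\|_F^2\le\kappa$ and $\|(I-P)\Theta_U\|_1\le\beta'$, with $\beta'>0$. Then the clients of $U$ can be assigned to $\lesssim\kappa^2$ centers with summed distance $\lesssim\beta'$.*

*Proof.* We may take $\kappa\le N$. Put

$$
m=|U|,\qquad\lambda=\log N,\qquad s=\sqrt{2\lambda}\,\beta'/m,\qquad z_x=\theta_x/s .
$$

**Step 1: a balanced Gaussian coupling.** For $a\in\mathbb R^U$, define

$$
\psi(g)=\log\sum_{x\in U}e^{\langle g,z_x\rangle-a_x},\qquad\pi_x(g)=e^{\langle g,z_x\rangle-a_x-\psi(g)} .
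$$

Let $g\sim\varphi$, and minimize $\mathbb E\psi(g)$ over $\sum_xa_x=0$. A minimizer exists because $\mathbb E\psi(g)\ge\max_x(-a_x)$. Its first-order condition gives $\mathbb E\pi_x(g)=1/m$ for every $x$.

Draw $X$ from $\pi(g)$, and then draw $X'$ from row $X$ of $P$. Both are uniform on $U$. Given $X=x$, the vector $g$ has density $p_x=m\pi_x\varphi$. Its mean $u_x$ satisfies

$$
\tfrac12|u_x|^2\le\mathrm{KL}(p_x\|\varphi)\le\log m\le\lambda .
$$

**Step 2: stationarity limits the information.** We have

$$
\mathrm{KL}(p_x\|p_y)=\langle u_x,z_x-z_y\rangle-a_x+a_y .
$$

Since $X$ and $X'$ have the same law, the terms in $a$ cancel on average. Hence

$$
\mathsf I(X;g\mid X')\le\mathbb E\,\mathrm{KL}(p_X\|p_{X'})=\frac1m\sum_x\Big\langle u_x,\ z_x-\sum_yP_{xy}z_y\Big\rangle\le1 .
$$

The first inequality holds because, given $X'$, the mixture of the $p_X$ minimizes the average divergence from them. By Jensen's inequality,

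$$
\mathsf I(X;X')=\frac1m\sum_{x,y}P_{xy}\log(mP_{xy})\le\log\kappa .
$$

The chain rule now gives $\mathsf I(X;g)\le\log\kappa+1$.

**Step 3: a noisy optimum carries at most twice as much.** For every $x$,

$$
\nabla^2(-\log p_x)(g)=I+\nabla^2\psi(g)=I+\operatorname{Cov}(z_X\mid g).
$$

This matrix is bounded and dominates $I$, so (10) applies to $p_x$. Averaging over $x$ gives

$$
\tfrac12\,\mathbb E\log\det\big(I+\operatorname{Cov}(z_X\mid g)\big)\le\mathsf h(g)-\mathsf h(g\mid X)=\mathsf I(X;g).
$$

Let $O=z_X+g'$, where $g'$ is an independent standard Gaussian. Gaussians maximize entropy at fixed covariance, so the left side is at least $\mathsf I(X;O\mid g)$. Therefore

$$
\mathsf I(X;O)\le\mathsf I(X;g)+\mathsf I(X;O\mid g)\le2\log\kappa+2.\tag{11}
$$

**Step 4: many clients have many neighbors.** We use the Hellinger-affinity argument of Haussler and Opper (1997). Let $f_x$ be the density of $z_x+g'$. Let $n_x\ge1$ count the $y\in U$ with $|z_x-z_y|^2\le8\lambda$. Conditional entropy is at most any cross-entropy, so

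$$
\mathsf H(X\mid O)\le\mathbb E\log\sum_y\sqrt{\frac{f_y(O)}{f_X(O)}}\le\mathbb E\log\sum_ye^{-|z_X-z_y|^2/8}\le\mathbb E\log(2n_X).
$$

The middle step is Jensen's inequality given $X$. With (11), we get

$$
\mathbb E\log(m/n_X)\le R\triangleq2\log\kappa+3 .
$$

By Markov's inequality, at least a $1/(R+1)$ fraction of the clients have $n_x\ge m/(e^4\kappa^2)$.

Among these clients, take a maximal set whose points $z_x$ are at mutual distance more than $2\sqrt{8\lambda}$. Their neighborhoods are disjoint, so the set has at most $e^4\kappa^2$ members. Use their optima as centers. Each client in the fraction above is within $2\sqrt{8\lambda}\,s=8\lambda\beta'/m$ of a center. Assigning these clients costs at most $8\lambda\beta'$.

**Step 5: iteration.** Let $Z$ be the set of unassigned clients, and repeat with $P^Z$. By Lemma B.1, applied each time to the original $P$, the parameters are at most $\min\{13\kappa,N\}$ and $\beta'$. Each round assigns a fraction at least $c/\log N$. So $O(\log^2N)$ rounds suffice. $\square$

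*Proof of Theorem 4.1.* Put $r=\lfloor k/K\rfloor\ge1$ and $\Lambda=\max\{1,K^2/k\}$. Apply Lemma B.2 to the unassigned clients. Divide the resulting groups into $O(\Lambda)$ batches, where batch $j$ has $r_j\le r$ groups.

By (8) and Lemma C.1, batch $j$ can be assigned to $\lesssim r_j^2$ centers at cost $\lesssim\beta$. Moreover, $\sum_jr_j^2\le208Kr\le208k$. After $O(\log N)$ such rounds all clients are assigned. There are $\lesssim k$ centers, and the summed distance is $\Sigma\lesssim\Lambda\beta$.

Make the $\lfloor k\rfloor$ clients farthest from their centers into singleton clusters. Every other distance is at most $\Sigma/k$. The sum of squared distances is therefore at most

$$
\Sigma^2/k\lesssim\Lambda^2NB^2/k .
$$

Replacing each center by the mean of its cluster can only reduce this sum. $\square$

# D. Proof of Theorem 4.2

## D.1. Connecting one group to a stopping set

Fix a proper subset $D\subset[N]$ with complement $H$, and let $G=(I-W_{DD})^{-1}\ge0$. Let $A\subseteq D$ be a group from any application of Lemma B.2, and put $m=|A|$. The matrix $\Phi$ below plays the role of the exit frequencies of a stopping rule (Lovász & Winkler, 1995).

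**Lemma D.1** (Harnack inequality on a core). *There are a set $A'\subseteq A$ with $|A'|\ge m/2$, called the core of $A$, and a number $\varepsilon\in(0,1]$, such that*

$$
\Phi\triangleq\big(I-(1-\varepsilon)J_{A'}\big)G_{A'D}
$$

*is nonnegative and has column sums at most $80\tau$.*

*Proof.* **Step 1: the killed walk.** Let $U=D\setminus A$, and put

$$
L=W_{AU}(I-W_{UU})^{-1},\qquad M=W_{AA}+LW_{UA},
$$

omitting $L$ if $U$ is empty. The matrix $M$ describes the next visit to $A$ for the walk killed on $H$. Thus $0\le M\le W^A$. Also $L\ge0$ has column sums at most one, because $\mathbf 1^\top W_{AU}\le\mathbf 1^\top(I-W_{UU})$. Block inversion gives

$$
G_{AD}=(I-M)^{-1}\,[\,I\ \ L\,].\tag{12}
$$

Write $Q=Q_A$, $\widehat M=((I+M)/2)^\tau$ and $\Delta=Q-\widehat M\ge0$. Let $r_x$ and $s_x$ be the row and column sums of $\Delta$, and let $\eta$ be their common mean. We have $\eta>0$, since $W$ is positive and $H$ is nonempty. Define

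$$
A'=\{x\in A:r_x+s_x\le4\eta\},\qquad\varepsilon=\min\{1,40\eta\}.
$$

Markov's inequality gives $|A'|\ge m/2$.

**Step 2: column sums.** By (9),

$$
\mathbf 1^\top\widehat M^2\le(\mathbf 1-s)^\top Q\le(1-3\eta/4)\mathbf 1^\top .
$$

Sum the series $(I-M)^{-1}=\frac12\sum_{j\ge0}((I+M)/2)^j$ in blocks of $2\tau$ terms. This bounds its column sums by $4\tau/(3\eta)$. By (12), the same bound holds for $G_{AD}$. Hence

$$
\mathbf 1^\top\Phi=\varepsilon\mathbf 1^\top G_{A'D}\le80\tau\mathbf 1^\top .
$$

**Step 3: nonnegativity.** This is clear if $\varepsilon=1$, so assume $\eta<1/40$. Let $h$ be a column of $G_{AD}$. By (12), $h\ge Mh$, and therefore $h\ge\widehat Mh\ge\widehat M^2h$. Let $\mu\ge0$ and $\bar h$ be the minimum and the mean of $h$ on $A'$. We must show that $(1-\varepsilon)\bar h\le\mu$.

The vector $w=(\mu\mathbf 1-h)_+$ vanishes on $A'$. From $h\ge\widehat M(\mu\mathbf 1-w)$ we obtain $w\le\mu r+Qw$. Sum this over the at most $m/2$ clients of $A\setminus A'$ and use (9):

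$$
\sum_xw_x\le\mu m\eta+\frac58\sum_xw_x .
$$

Thus $\sum_xw_x\le\frac83\mu m\eta$, and every entry of $\widehat M^2w\le Q^2w$ is at most $\frac{10}3\mu\eta$.

Next, $\widehat M^2\ge Q^2-\Delta Q-Q\Delta$. For $x,y\in A'$, this and (9) give

$$
(\widehat M^2)_{xy}\ge\frac{3/4-10\eta}m\ge\frac1{2m},\qquad(\widehat M^2\mathbf 1)_x\ge1-4\eta-\frac54\eta .
$$

Choose $x\in A'$ with $h_x=\mu$, and write $h=\mu\mathbf 1+(h-\mu\mathbf 1)_+-w$. Then

$$
\mu\ge(\widehat M^2h)_x\ge\mu\Big(1-\frac{21}4\eta\Big)+\frac{\bar h-\mu}4-\frac{10}3\mu\eta .
$$

Hence $\bar h\le(1+36\eta)\mu$, which implies $(1-40\eta)\bar h\le\mu$. $\square$

**Lemma D.2** (Edges from a core to the stopping set). *The nonnegative $A'\times H$ matrix $E=\Phi W_{DH}$ has row sums $\varepsilon$ and satisfies*

$$
\big\|(I-(1-\varepsilon)J_{A'})\Theta_{A'}-E\Theta_H\big\|_1\le80\tau\|b_D\|_1,\tag{13}
$$

$$
\sum_{x\in A',\,y\in H}E_{xy}|\theta_x-\theta_y|\le162\,\tau\beta,\tag{14}
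$$

$$
\|E\|_F^2\le324\,\tau K.\tag{15}
$$

*Proof.* For any $f$ on $[N]$, we have $f_D-GW_{DH}f_H=G((I-W)f)_D$. Therefore

$$
(I-(1-\varepsilon)J_{A'})f_{A'}-Ef_H=\Phi\,((I-W)f)_D.\tag{16}
$$

Taking $f=\mathbf 1$ gives the row sums. Taking $f=\Theta$ gives (13).

Now take $f_x=|\theta_x-\bar\theta_A|$. Jensen's inequality gives $((I-W)f)_x\le|b_x|$. These entries sum to zero, so $\|(I-W)f\|_1\le2\beta$. Summing (16) over $A'$ yields

$$
\sum_{x,y}E_{xy}f_y\le\varepsilon\sum_{x\in A'}f_x+160\tau\beta .
$$

Since $|\theta_x-\theta_y|\le f_x+f_y$, and $\sum_{x\in A}f_x\le\tau\beta$ by (9), we obtain (14).

Finally, $E$ has row sums at most one and column sums at most $80\tau$. So $\|E\|_{\rm op}^2\le80\tau$. By (6), $E$ differs by rank at most $4K$ from a matrix of Frobenius norm at most $2\sqrt K$. Then (5) gives (15). $\square$

## D.2. Assembling the kernel

A Laplacian with symmetric edge weights $c_{xy}\ge0$ acts by $(\mathcal Lf)_x=\sum_yc_{xy}(f_x-f_y)$. Let $\mathcal C$ be the set of Laplacians with weights in $[0,1]$ such that

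$$
\mathcal L\succeq\tfrac14I-\Gamma\quad\text{for some }\Gamma\succeq0\text{ with }\operatorname{tr}\Gamma\le k'.\tag{17}
$$

Here $k'=C_0k\tau\log N$, for a sufficiently large absolute constant $C_0$. The set $\mathcal C$ is compact and convex.

**Step 1: split the clients by a dual vector.** Fix $v\in\mathbb R^{N\times d}$ with $\|v\|_F\le1$, and define

$$
D_0=\{x:|v_x|>k^{-1/2}\},\qquad D=\{x:|v_x|>(Nk)^{-1/4}\},\qquad H=[N]\setminus D .
$$

Then $D_0\subseteq D$, $|D_0|<k$ and $|D|<\sqrt{Nk}\le N$. In particular, $H$ is nonempty.

Repeated use of Lemma B.2 partitions $H$ into $O(K\log N)$ groups. Similarly, $D\setminus D_0$ can be partitioned into $O(K\log N)$ cores. For this, apply Lemma B.2 to the remaining clients and remove the core of each group, always using the same set $D$ in Lemma D.1. Each round removes at least one eighth of the remaining clients.

**Step 2: build a Laplacian.** Define a row-stochastic matrix $V$ as follows.

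- A client in $D_0$ keeps all of its weight.
- On a group $A\subseteq H$, the rows are those of $J_A$.
- On a core $A'$, the rows consist of $(1-\varepsilon)J_{A'}$ and the matrix $E$ of that core.

By (15), $\|V\|_F^2=O(k+K^2\tau\log N)$. Since $K^2\le k$, this is at most $k'$.

Let $\mathcal L$ have weights $c_{xy}=\max\{V_{xy},V_{yx}\}$. By Jensen's inequality,

$$
f^\top\mathcal Lf\ge\frac12\sum_{x,y}V_{xy}(f_x-f_y)^2\ge\frac12|f-Vf|^2\ge\frac14|f|^2-\frac12|Vf|^2 .
$$

Thus $\mathcal L\in\mathcal C$, with $\Gamma=V^\top V/2$.

**Step 3: bound the pairing with $v$.** Clients in $D_0$ have no edges to other clients, so $\mathcal L\Theta$ vanishes there. On a core, $\mathcal L\Theta$ is the matrix on the left of (13). Summing over the cores gives

$$
\|(\mathcal L\Theta)_D\|_1\lesssim K\|b_D\|_1\le K(Nk)^{1/4}B .
$$

For $y$ in a group $A\subseteq H$,

$$
(\mathcal L\Theta)_y=\theta_y-\bar\theta_A+\sum_{x\in D\setminus D_0}V_{xy}(\theta_y-\theta_x).
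$$

By (9) and (14), $\|(\mathcal L\Theta)_H\|_1\lesssim K\beta\le K\sqrt N\,B$. Using the bounds on $|v_x|$ from Step 1,

$$
\langle v,\mathcal L\Theta\rangle\lesssim K\Big(\frac{(Nk)^{1/4}}{k^{1/2}}+\frac{N^{1/2}}{(Nk)^{1/4}}\Big)B=2K(N/k)^{1/4}B .
$$

**Step 4: remove the dependence on $v$.** The pairing is bilinear, and both sets are compact and convex. By the minimax theorem,

$$
\min_{\mathcal L\in\mathcal C}\|\mathcal L\Theta\|_F=\max_{\|v\|_F\le1}\ \min_{\mathcal L\in\mathcal C}\langle v,\mathcal L\Theta\rangle\lesssim K(N/k)^{1/4}B .
$$

Fix a minimizer $\mathcal L$.

**Step 5: pass to the heat kernel.** Let $S=\exp(-4(\log N)\mathcal L)$. This matrix is symmetric and nonnegative with unit row sums, so it is a reversible kernel. Since $0\le1-e^{-u}\le u$ for $u\ge0$,

$$
B(S)\le4(\log N)\|\mathcal L\Theta\|_F\lesssim K(N/k)^{1/4}B .
$$

By (17), every unit eigenvector $f$ of $\mathcal L$ with eigenvalue below $1/8$ has $f^\top\Gamma f>1/8$. So there are at most $8k'$ such eigenvalues, and each contributes at most one to $K(S)$. Each other eigenvalue contributes at most $1/N$. Hence $K(S)\le8k'+1\lesssim k$, which proves Theorem 4.2. $\square$
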